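# Minimax Spectral-Norm Rates for Kernel Metric Learning from Tags under a Source Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression based kernel metric learning (RKML) estimates a positive semi-definite operator $T_*$ from $n$ images annotated with a vocabulary of $m$ tags. Its original guarantee requires noise-free tags and an eigengap of the kernel matrix. We remove both requirements. Suppose that the kernel is bounded, that $T_*$ satisfies a source condition of order $\nu>0$ with a sufficiently large fixed radius, and that the tag noise is sub-Gaussian of level $\sigma\in[0,1]$. We prove that the minimax spectral-norm error, in the worst case over kernels and distributions, is of order

$$\min\Big\{1,\ \Big(\frac{\sigma^2}{n}+\frac{m\sigma^4}{n^2}\Big)^{\frac{\nu}{2\nu+2}}+n^{-\min(\nu,1/2)}\Big\},$$

with no logarithmic factor. Without noise, RKML itself attains this rate. With noise, it is attained by a variant, tuned to $\nu$ and $\sigma$, that discards self-similarities and truncates products of eigenvalues. At a fixed noise level the variant is consistent when $m=o(n^2)$, whereas RKML needs $m=o(n)$. For conditionally independent $\{0,1\}$ tags, the optimal rate under the source condition does not depend on $m$.

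## 1. Introduction

Search based annotation labels an image with the tags of its neighbors, so its accuracy rests on the metric that defines those neighbors. Feng, Jin and Jain [5] learn this metric by regressing tag similarities on kernel features. Their main theorem bounds the spectral-norm distance between the rank-$r$ estimate and a rank-$r$ version of the optimal operator $T_*$. The bound has order $1/(\sqrt n(\lambda_r-\lambda_{r+1}))$, where $\lambda_j$ are the eigenvalues of the normalized kernel matrix.

This guarantee leaves three issues open. First, it is vacuous when eigenvalues cluster. Second, it requires each binary tag to equal a function in the kernel space. For a continuous kernel and a connected support, this forces every tag to be constant. Third, it does not say what accuracy is possible, or how that accuracy depends on the vocabulary.

We address these issues for bounded kernels. For noise-free tags, Theorem 1 gives a gap-free bound for RKML under the assumptions of [5], and a rate without logarithms under a source condition. For noisy tags, Theorem 2 analyzes a new variant, *Cross-RKML*, under the same source condition. Theorem 3 gives lower bounds. When no eigenvalue decay is assumed, as in [5], these match the upper bounds for every $n$, $m$ and sub-Gaussian noise level $\sigma\le1$. We also obtain faster rates under eigenvalue decay, which are optimal outside one low-noise regime described in Section 3.2.

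## 2. Related Work

**Kernel PCA and Kernel Regression.** Eigengap bounds for empirical spectral projectors go back to [19], and recent relative bounds appear in [14]. The gap-free subspace bounds of Rudi, Canas and Rosasco [13] imply the rate $(\log n/n)^{\min(\nu,1/2)}$ for noise-free RKML. Mourtada and Rosasco [11] bound the expected ridge bias of a single function without a logarithm. Optimal rates for spectral regression are known for scalar outputs [1] and vector outputs [10]. The latter depend on a Hilbert–Schmidt norm of the target and on the total noise variance, both of which can grow with $m$.

**Estimation of Gram Operators.** The closest problem we know is that of Meunier, Li, Gretton and Kpotufe [9]. They estimate the same operator, up to scaling, by products of split-sample ridge estimates, with a separate sample for each task. Sharp rates for finite-dimensional shared subspaces appear in [3]. In our problem all tags are observed on the same images.

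Both ingredients of our estimator have precedents. Diagonal deletion is standard in functional data analysis [7] and for unbalanced matrices [2], and a noise term analogous to $m\sigma^4/n^2$ is known in finite dimension [2, 4]. See [6] for recent $L^2$ rates for covariance functions. Filters that act on products of eigenvalues occur in Kronecker kernel regression [15], and truncation along spectral contours occurs in operator learning [8]. To our knowledge, the joint spectral-norm rate in $n$, $m$ and $\sigma$ is new.

## 3. Learning the Kernel Metric from Tags

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $y_i\in\mathbb R^m$. Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Put

$$\phi(x)=\kappa(x,\cdot),\qquad \Sigma=\mathrm E\,\phi(x)\otimes\phi(x),\qquad \widehat\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i).$$

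Let $K$ be the kernel matrix, and let $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$ be the eigenvalues of $K/n$. The similarity matrix is $\mathcal S=[y_i^\top y_j]$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Throughout we assume

**A1:** $\mathrm E[y\mid x]=g(x)=(g_1(x),\dots,g_m(x))^\top$ with every $g_k\in\mathcal H$.

We choose each $g_k$ orthogonal to $\ker\Sigma$ and write $\xi=y-g(x)$. The *noise-free* case $\xi=0$ is the assumption of [5]. The target is

$$T_*=\sum_{k=1}^m g_k\otimes g_k .$$

It minimizes $\mathrm E(y^\top y'-\langle\phi(x),T\phi(x')\rangle)^2$ over $T$, for an independent pair of examples, because $\mathrm E[y^\top y'\mid x,x']=\langle\phi(x),T_*\phi(x')\rangle$.

### 3.1. RKML and Cross-RKML

A matrix $A\in\mathbb R^{n\times n}$ defines the operator $T[A]=\sum_{i,j}A_{ij}\,\phi(x_i)\otimes\phi(x_j)$. RKML returns $\widehat T_r=T[K_r^\dagger\mathcal SK_r^\dagger]$, where $K_r$ is the best rank-$r$ approximation of $K$.

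Let $\mathcal S^\circ$ be $\mathcal S$ with its diagonal set to zero. For an integer $a\ge0$, let $K_{[a]}$ be the part of the eigendecomposition of $K$ with $\lambda_j\in(2^{-a-1},2^{-a}]$. For an integer $L\ge0$, define

$$\widetilde T_L=T\Big[\sum_{a+b<L}K_{[a]}^\dagger\,\mathcal S^\circ K_{[b]}^\dagger\Big].\tag{1}$$

Cross-RKML returns the positive part $\widehat T^\times_L$ of $\widetilde T_L$. Deleting the diagonal removes a bias proportional to the total noise variance. The constraint $a+b<L$ keeps a pair of directions only when the product of their eigenvalues is large.

### 3.2. Theoretical Guarantees

Rates are stated under two further conditions.

**A2 (source condition):** $T_*\preceq R\,\Sigma^{2\nu}$, where $\nu,R>0$.

**A3 (capacity):** $\operatorname{tr}\Sigma(\Sigma+t)^{-1}\le Dt^{-p}$ for $0<t\le1$, where $p\in(0,1]$.

Condition A2 is weaker than the usual requirement $\sum_k\|\Sigma^{-\nu}g_k\|^2\le R$. Condition A3 always holds with $p=D=1$. Constants $C,c>0$ depend only on $\nu,R,p,D$. We set

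$$\bar\nu=\min(\nu,\tfrac12),\qquad \theta=\frac{\nu}{2\nu+1+p},$$

and let $P(s)$ be the spectral projector of $\Sigma$ on $(s,\infty)$.

**Theorem 1.** *Suppose the tags are noise-free. Let $\delta\in(0,1)$ and $u=\log(e/\delta)$.*

*(a) Fix $s\in(0,1]$. With probability at least $1-\delta$, every rank $r$ with $\lambda_{r+1}\le s/2$ satisfies, for an absolute constant $C$,*

$$\|\widehat T_r-T_*\|\le2\|(I-P(s))T_*\|+C\|T_*\|\sqrt{\frac{u+\log(2/s)}{ns}} .$$

*(b) Under A2, with probability at least $1-\delta$, every rank $r$ satisfies*

$$\|\widehat T_r-T_*\|\le C\big(\lambda_{r+1}^{\nu}+(u/n)^{\bar\nu}\big).$$

*Twice these bounds hold for $\|\widehat T_r-T_*(r)\|$, where $T_*(r)$ is the best rank-$r$ approximation of $T_*$.*

Thus any rank with $\lambda_{r+1}\le1/n$ gives the rate $n^{-\bar\nu}$, without knowledge of $\nu$.

For noisy tags, let $\Omega(x)=\operatorname{Cov}(y\mid x)$. We consider two noise models, each with its own effective variance $v$.

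**N1:** $\mathrm E[e^{z^\top\xi}\mid x]\le e^{\sigma^2\|z\|^2/2}$ for all $z$, with $\sigma\le1$. Here $v=\dfrac{\sigma^2}{n}+\dfrac{m\sigma^4}{n^2}$.

**N2:** $\|\Omega(x)\|\le\sigma^2$ and $\|\Omega(x)\|_F\le\tau$. Here $v=\dfrac{\sigma^2}{n}+\dfrac{\tau^2\log^2(2n)}{n^2}$.

By Hoeffding's lemma, conditionally independent tags in $[-1,1]$ satisfy N1 with $\sigma=1$.

**Theorem 2.** *Assume A1–A3 and either N1 or N2. Let*

$$t_*=\min\{1,\max(v^{\theta/\nu},n^{-\bar\nu/\nu})\},\qquad L=\lfloor\log_2(1/t_*)\rfloor.$$

*Then, for all $n,m\ge1$,*

$$\mathrm E\|\widehat T^\times_L-T_*\|\le C\min\{1,\ v^{\theta}+n^{-\bar\nu}\}.$$

**Theorem 3.** *Let $\kappa$ be the linear kernel on the unit ball of $\ell^2$, and let $R\ge4^{\nu+1}$ and $D\ge2$. For all $n,m\ge1$, every estimator has worst-case expected spectral-norm error, over distributions satisfying A1–A3 with $\operatorname{rank}T_*=1$, at least:*

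*(a) $c\min\{1,(\sigma^2/n+m\sigma^4/n^2)^\theta\}$ for noise $N(0,\sigma^2I_m)$ with $0<\sigma\le1$, and the same with $\sigma=1$ for conditionally independent $\pm1$ tags;*

*(b) $cn^{-\theta}$ for conditionally independent $\{0,1\}$ tags;*

*(c) $cn^{-\bar\nu}$ for noise-free $\{0,1\}$ tags, provided $p=1$ or $\nu\le1/2$.*

The proofs are in the supplementary material after the references.

**Remark (optimality).** Under N1, Theorems 2 and 3 match for all $n,m,\sigma$ if $p=1$ or $\nu\le1/2$. They also match whenever $v^\theta\ge n^{-\bar\nu}$, which includes $\sigma=1$. The only case left open has $p<1$, $\nu>1/2$ and very small noise. Since the hard instances have rank one, the lower bounds also apply to estimating $T_*(r)$ for any $r\ge1$.

**Corollary 4.** *Assume A1–A3, $y\in\{0,1\}^m$ and $\Omega(x)\preceq\rho\operatorname{diag}(g(x))$. Conditionally independent tags satisfy this with $\rho=1$. Then Cross-RKML, tuned as in Theorem 2, has expected error at most $C_\rho n^{-\theta}$ for every $m$.*

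*Proof.* We have $\|g(x)\|^2=\langle\phi(x),T_*\phi(x)\rangle\le R$. Hence N2 holds with $\sigma^2=\rho$ and $\tau=\rho\sqrt R$, so $v\le C_\rho/n$. Finally, $\theta\le\bar\nu$. ∎

For $\rho\ge1$ this rate is optimal by Theorem 3(b). The corollary allows the expected number of tags per image to grow like $\sqrt m$.

### 3.3. Implementation

Formula (1) uses only eigenpairs with $\lambda_j>2^{-L}$. There are at most $2^L$ of them, since $\sum_j\lambda_j\le1$. Let $\mathbf v_j$ be the corresponding unit eigenvectors of $K$. In the eigenbasis of $\widehat\Sigma$, the $(j,k)$ entry of $\widetilde T_L$ is

$$\frac{\mathbf v_j^\top\mathcal S^\circ\mathbf v_k}{n\sqrt{\lambda_j\lambda_k}}$$

if the pair is kept, and zero otherwise. The positive part therefore costs one eigendecomposition of a matrix of order at most $2^L$.

## 4. Comparison with Existing Guarantees

**Comparison to the original theorem.** Read literally, Theorem 1 of [5] needs a correction. Take two points with probabilities $2/3$ and $1/3$, the identity kernel, one tag that indicates the second point, and $r=1$. The eigengap tends to $1/3$. Yet $\widehat T_1=0$ with probability tending to one, while $\|T_*(1)\|=1$.

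The natural repair replaces $T_*(k)$ by $P^{(k)}T_*P^{(k)}$, where $P^{(k)}$ projects on the top $k$ eigenvectors of $\Sigma$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. At fixed confidence, the eigengap argument then gives a total error of order

$$\|T_*-P^{(k)}T_*P^{(k)}\|+\frac{\|T_*\|}{\sqrt n\,(\mu_k-\mu_{k+1})}.$$

Take $s=\mu_k/2$ in Theorem 1(a). For every rank with $\lambda_{r+1}\le\mu_k/4$, it has at most twice the first term, and it replaces the inverse gap by $\sqrt{\log(4/\mu_k)/\mu_k}$. If A2 holds and $\mu_j\propto j^{-1/p}$ with $p<1$, optimizing the eigengap bound gives $n^{-\nu/(2\nu+2+2p)}$. Theorem 1(b) gives $n^{-\bar\nu}$.

**Comparison to RKML with noisy tags.** Suppose $K\ne0$ almost surely, and let $\hat e$ be the top eigenvector of $\widehat\Sigma$. For every $r\ge1$ we have $\langle\hat e,\widehat T_r\hat e\rangle=\mathbf v_1^\top\mathcal S\mathbf v_1/(n\lambda_1)$. Given the inputs, this has expectation

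$$\langle\hat e,T_*\hat e\rangle+\frac1{n\lambda_1}\sum_i\mathbf v_{1,i}^2\operatorname{tr}\Omega(x_i).$$

Hence $\mathrm E\|\widehat T_r-T_*\|\ge\inf_x\operatorname{tr}\Omega(x)/n$, even if $r\ge1$ depends on the data.

For example, let $\kappa\equiv1$ and $g_k\equiv m^{-1/2}$, with independent tags. The lower bound is $(m-1)/n$ for $\pm1$ tags and $(\sqrt m-1)/n$ for $\{0,1\}$ tags. Cross-RKML is consistent for $m=o(n^2)$ in the first case and for every $m$ in the second.

**Comparison to vector-valued regression.** Let $G:\mathbb R^m\to\mathcal H$ have columns $g_k$, so that $T_*=GG^*$. Theorem 2 cannot be deduced from an error bound for $G$, such as those in [10]. Take $\kappa\equiv1$, $g_k\equiv\pm m^{-1/2}$ with random signs, standard Gaussian noise, and $m\ge n$. Any estimator misses each sign with probability at least $\Pr(N(0,1)>1)>0.15$. Its expected spectral-norm error for $G$ is therefore at least $0.15$. For $n\le m=o(n^2)$, the metric can be learned although the tag predictors cannot.

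## 5. Conclusions and Future Work

For bounded kernels, a source condition and sub-Gaussian noise of level at most one, we determined the worst-case spectral-norm rate of kernel metric learning from tags. No eigengap is needed. Open questions include choosing $L$ from the data, incorporating the Nyström approximation used in [5], and finding the exact rate when $p<1$, $\nu>1/2$ and the noise is very small.

## Supplementary Material: Proofs

Write $T=T_*$ and $\Sigma_t=\Sigma+t$. Let $\widehat Q(t)$ be the spectral projector of $\widehat\Sigma$ on $[0,t]$. Put $\widehat Q_a=\widehat Q(2^{-a})$ and $P_j=P(2^{-j})$. Both covariance operators have trace at most one, so $\widehat Q_0=I$, $P_0=0$ and $\operatorname{rank}P_j\le2^j$.

We use two published inequalities.

*Matrix Chernoff [16].* If $0\preceq B_j\preceq I_d$ are independent and $\mu=\lambda_{\min}(\sum_j\mathrm EB_j)$, then $\Pr(\lambda_{\min}(\sum_jB_j)\le\mu/2)\le de^{-\mu/8}$.

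*Operator Bernstein [12].* Let $0<s\le\|\Sigma\|$ and $u\ge1$. For an absolute constant $C$, with probability at least $1-e^{-u}$,

$$\|\Sigma_s^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_s^{-1/2}\|\le C(\sqrt\zeta+\zeta),\qquad \zeta=\frac{u+\log(2/s)}{ns}.\tag{2}$$

### A. Three Lemmas on the Design

Inequality (2) is useful only for $s\gtrsim\log n/n$. The first lemma reaches the scale $1/n$ on a fixed subspace, which is what removes the logarithm from our rates.

**Lemma 1.** *Let $\mathcal V\subset\mathcal H$ be a fixed subspace of dimension $d$, and let $t\ge2/n$. With probability at least $1-de^{-nt/64}$,*

$$\langle f,(\widehat\Sigma+t)^{-1}f\rangle\le16\langle f,\Sigma_t^{-1}f\rangle\quad\text{for all }f\in\mathcal V.$$

*Proof.* If $t>1$, then $\Sigma_t\preceq2(\widehat\Sigma+t)$ and the claim is immediate. Otherwise let $q=\lceil1/t\rceil\le n$ and $k=\lfloor n/q\rfloor$, so that $k\ge n/(2q)\ge nt/4$. Form $k$ disjoint batches of size $q$, with covariances $\widehat\Sigma^{(j)}$, and put $A_j=\widehat\Sigma^{(j)}+t$. Then $\widehat\Sigma+t\succeq\frac1{2k}\sum_jA_j$.

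We first prove $\mathrm EA_j^{-1}\preceq2\Sigma_t^{-1}$, a bound of the type given in [11]. Fix $f\in\mathcal H$ and let $w=\Sigma_t^{-1}f$. Splitting $f=\widehat\Sigma^{(j)}w+(f-\widehat\Sigma^{(j)}w)$ gives

$$\langle f,A_j^{-1}f\rangle=\sup_h\{2\langle f,h\rangle-\langle h,A_jh\rangle\}\le\langle w,\widehat\Sigma^{(j)}w\rangle+t^{-1}\|f-\widehat\Sigma^{(j)}w\|^2 .$$

Here $f-\widehat\Sigma^{(j)}w=tw+(\Sigma-\widehat\Sigma^{(j)})w$. The last term has mean zero and second moment at most $\langle w,\Sigma w\rangle/q$. So the expectation of the right side is at most $2\langle w,\Sigma w\rangle+t\|w\|^2\le2\langle f,\Sigma_t^{-1}f\rangle$.

Choose $M:\mathbb R^d\to\mathcal H$ with range $\mathcal V$ and $M^*\Sigma_t^{-1}M=I$. Put $W_j=M^*A_j^{-1}M$ and $B_j=2(2+W_j)^{-1}$. Then $0\preceq B_j\preceq I$. Since $\mathrm EW_j\preceq2I$, operator convexity of the inverse gives $\mathrm EB_j\succeq I/2$. By matrix Chernoff, with probability at least $1-de^{-k/16}$,

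$$\frac1k\sum_jW_j^{-1}\succeq\frac1{2k}\sum_jB_j\succeq\frac18I.$$

The identity $z^\top(M^*A^{-1}M)^{-1}z=\min\{\langle h,Ah\rangle:M^*h=z\}$ shows that $A\mapsto(M^*A^{-1}M)^{-1}$ is monotone, homogeneous and superadditive. Therefore

$$(M^*(\widehat\Sigma+t)^{-1}M)^{-1}\succeq\frac1{2k}\sum_jW_j^{-1}\succeq\frac1{16}I.\qquad∎$$

**Lemma 2.** *Let $s\in(0,1]$ and $u\ge1$. With probability at least $1-e^{-u}$, we have $\|\widehat Q(s/2)P(s)\|\le C\sqrt\zeta$, with $\zeta$ as in (2) and $C$ absolute.*

*Proof.* Write $Q=\widehat Q(s/2)$ and $P=P(s)$, and let $\epsilon$ be the left side of (2). The claim is trivial if $s>\|\Sigma\|$ or if $\zeta$ exceeds a small constant. We may therefore assume $\epsilon\le C\sqrt\zeta\le1/2$. Then $\Sigma_s\preceq2(\widehat\Sigma+s)$, so $\|Q\Sigma_s^{1/2}\|\le\sqrt{3s}$. Also $\|\Sigma_s^{1/2}\Sigma^{-1}P\|\le\sqrt{2/s}$. From

$$QP=(\widehat\Sigma Q)(QP)(\Sigma^{-1}P)+Q(\Sigma-\widehat\Sigma)\Sigma^{-1}P$$

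we obtain $\|QP\|\le\frac12\|QP\|+\sqrt6\,\epsilon$. ∎

**Lemma 3.** *Assume A2. Let $2^L\le n$, $u\ge1$ and $\gamma_{a,b}=2^{-a\nu}+((b+u)/n)^{\bar\nu}$. With probability at least $1-e^{-u}$,*

$$\|\widehat Q_aT\widehat Q_b\|\le C\gamma_{a,b}\gamma_{b,b}\quad\text{for all }0\le a,b\le L.$$

*Proof.* By A2, $T=R\,\Sigma^\nu\Gamma\Sigma^\nu$ for a deterministic $\Gamma$ with $\|\Gamma\|\le1$.

*Case $\nu\le1/2$.* For $F\in\{I,\Gamma\}$, $0\le a\le L$ and $j\ge0$, apply Lemma 1 to the range of $\Sigma^\nu FP_j$ with

$$t=2^{-a}+64(u+L-a+2j+2)/n.$$

The failure probabilities sum to at most $2e^{-u-2}(1-e^{-1})^{-2}<e^{-u}$. We have $\widehat Q_a\preceq2t(\widehat\Sigma+t)^{-1}$ and $t\Sigma^{2\nu}\Sigma_t^{-1}\preceq t^{2\nu}I$. Moreover $(L-a)/n\le2^{-a}$. Hence, outside the failure event,

$$\|\widehat Q_a\Sigma^\nu FP_j\|\le\sqrt{32}\,t^\nu\le C\gamma_{a,j}.\tag{3}$$

Taking $F=I$ and $a=j=b$, and adding $\|\Sigma^\nu(I-P_b)\|\le2^{-b\nu}$, gives $\|\Sigma^\nu\widehat Q_b\|\le C\gamma_{b,b}$.

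Now expand the right-hand factor of $T$ as $\Sigma^\nu=P_b\Sigma^\nu+\sum_{j>b}(P_j-P_{j-1})\Sigma^\nu$. By (3) with $F=\Gamma$,

$$\|\widehat Q_aT\widehat Q_b\|\le C\gamma_{a,b}\gamma_{b,b}+C\sum_{j>b}\gamma_{a,j}2^{-j\nu}.$$

Since $\gamma_{a,j}\le(1+j-b)\gamma_{a,b}$, the sum is at most $C\gamma_{a,b}2^{-b\nu}$, as required.

*Case $\nu>1/2$.* For each $j\ge1$, apply Lemma 2 with $s=2^{-j}$ and with $u+j$ in place of $u$. The failure probabilities sum to less than $e^{-u}$. Since $\widehat Q_a\preceq\widehat Q_{j+1}$ for $j<a$,

$$\|\widehat Q_a\Sigma^\nu\|\le2^{-(a-1)\nu}+C\sum_{1\le j<a}2^{-j\nu}\sqrt{2^j(j+u)/n}\le C\gamma_{a,0}.$$

Multiplying the bounds for $a$ and $b$ proves the claim. ∎

### B. Proof of Theorem 1

Define $Z:\mathcal H\to\mathbb R^n$ by $Zf=n^{-1/2}(f(x_i))_i$. Then $Z^*Z=\widehat\Sigma$, $ZZ^*=K/n$ and $T[A]=nZ^*AZ$.

Without noise, $\mathcal S=nZTZ^*$. Hence $\widehat T_r=\widehat PT\widehat P$, where $\widehat P=nZ^*K_r^\dagger Z$ projects on the retained eigenvectors of $\widehat\Sigma$. If $\lambda_{r+1}\le t$, then $I-\widehat P\preceq\widehat Q(t)$, and so

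$$\|\widehat T_r-T\|\le2\|(I-\widehat P)T\|\le2\|\widehat Q(t)T\|.$$

For (a), take $t=s/2$, write $T=(I-P(s))T+P(s)T$, and apply Lemma 2.

For (b), we may assume $u\le n$, since the error never exceeds $2R$. Apply Lemma 3 with $L=\lfloor\log_2n\rfloor$ and $b=0$, noting that $\gamma_{0,0}\le2$. Given $r$, take the largest $a\le L$ with $\lambda_{r+1}\le2^{-a}$. Then $2^{-a}\le2\lambda_{r+1}+2/n$, which gives the bound.

Finally, $\widehat T_r$ has rank at most $r$, so $\|T-T_*(r)\|\le\|T-\widehat T_r\|$. The last assertion follows by the triangle inequality. ∎

### C. Proof of Theorem 2

It suffices to bound the expected error by $C2^{-L\nu}$, because $2^{-L}<2t_*$. If $L=0$, the estimate is zero and the error is at most $R$. Let $L\ge1$. The choice of $L$ gives

$$2^L\le n,\qquad n^{-\bar\nu}\le2^{-L\nu},\qquad\frac{2^{L/2}}n\le2^{-L\nu},\qquad\sqrt v\,2^{L(1+p)/2}\le2^{-L\nu}.\tag{4}$$

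Since $T\succeq0$, the negative part of $\widetilde T_L$ has norm at most $\|\widetilde T_L-T\|$. Thus $\|\widehat T_L^\times-T\|\le2\|\widetilde T_L-T\|$.

**Decomposition.** For $a<L$, let $V_a\in\mathbb R^{n\times d_a}$ hold the orthonormal eigenvectors of $K/n$ with eigenvalues in $(2^{-a-1},2^{-a}]$. Put $U_a=Z^\dagger V_a$ and $\Pi_a=\widehat Q_a-\widehat Q_{a+1}$. Then $\|U_a\|\le2^{(a+1)/2}$ and $U_aV_a^\top Z=\Pi_a$. Put also $\Pi_L=\widehat Q_L$, so that $\sum_{a\le L}\Pi_a=I$.

With $t=2^{-a-1}$ we have $d_a\le2\operatorname{tr}\widehat\Sigma(\widehat\Sigma+t)^{-1}$. This trace is concave in $\widehat\Sigma$, so Jensen's inequality and A3 give

$$\mathrm Ed_a\le C2^{ap},\qquad\mathrm E\sqrt{d_ad_b}\le C2^{(a+b)p/2}.\tag{5}$$

Formula (1) reads $\widetilde T_L=\mathcal L(\mathcal S^\circ)$, where

$$\mathcal L(B)=\frac1n\sum_{a+b<L}U_a(V_a^\top BV_b)U_b^*.$$

Let $\Xi\in\mathbb R^{n\times m}$ have rows $\xi_i^\top$. Put $\Delta_0=\operatorname{diag}(\|g(x_i)\|^2)$ and $\Delta_1=\operatorname{diag}(g(x_i)^\top\xi_i)$. Then

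$$\mathcal S^\circ=nZTZ^*-\Delta_0+\sqrt n\,(\Xi G^*Z^*+ZG\Xi^\top)-2\Delta_1+(\Xi\Xi^\top)^\circ .$$

We bound the contribution of each term. For fixed $\ell$, the blocks $\Pi_aB\Pi_b$ with $a+b=\ell$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. The norm of their sum is therefore the largest of their norms. We call this the *antidiagonal rule*.

**Truncation bias.** We have

$$T-\mathcal L(nZTZ^*)=\sum_{j=0}^{L}\ \sum_{\substack{a+b=L+j\\a,b\le L}}\Pi_aT\Pi_b.$$

By symmetry, consider a block with $a\ge b$. Write $h=L-a$, so that $b=j+h$ and $b+u\le u(j+1)(h+1)$. By (4),

$$\Big(\frac{b+u}n\Big)^{\bar\nu}\le\sqrt{u(j+1)(h+1)}\;2^{-h\nu}2^{-a\nu}\le C\sqrt{u(j+1)}\;2^{-a\nu}.$$

As $2^{-a\nu}\le2^{-b\nu}$, it follows that $\gamma_{a,b}\gamma_{b,b}\le Cu(j+1)2^{-(L+j)\nu}$. By Lemma 3 and the antidiagonal rule, the bias has norm at most $Cu2^{-L\nu}$ with probability at least $1-e^{-u}$. Integrating over $u\ge1$ bounds its expected norm by $C2^{-L\nu}$.

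**Deleted signal.** Since $\|\Delta_0\|\le R$, the antidiagonal rule and (4) give

$$\|\mathcal L(\Delta_0)\|\le\frac Cn\sum_{\ell<L}2^{\ell/2}\le C2^{-L\nu}.$$

**Linear noise.** Let $\mathrm E_X$ denote expectation given the inputs, and let $v_{a,i}^\top$ be row $i$ of $V_a$. Both noise models imply $\Omega(x)\preceq\sigma^2I$. The $\xi_i$ are conditionally independent and centered, so

$$\mathrm E_X\|V_a^\top\Xi G^*\Pi_b\|_F^2=\sum_i\|v_{a,i}\|^2\,\mathrm E_X\|\Pi_bG\xi_i\|^2\le\sigma^2Rd_ad_b,$$

$$\mathrm E_X\|V_a^\top\Delta_1V_b\|_F^2\le\sigma^2R\sum_i\|v_{a,i}\|^2\|v_{b,i}\|^2\le\sigma^2Rd_a.$$

By (5), the terms that are linear in $\Xi$ have total expected norm at most

$$\frac{C\sigma}{\sqrt n}\sum_{a+b<L}2^{a/2}2^{(a+b)p/2}+\frac{C\sigma}n\sum_{a+b<L}2^{(a+b)/2}2^{ap/2}\le\frac{C\sigma}{\sqrt n}2^{L(1+p)/2}.$$

Both sums are evaluated over $b$ first and then over $a$. By (4), the result is at most $C2^{-L\nu}$.

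**Quadratic noise under N1.** Let $M_1,M_2$ be fixed matrices with $k_1,k_2$ columns. Every bilinear form of $M_1^\top\Xi M_2$ at unit vectors is sub-Gaussian with parameter $\sigma\|M_1\|\|M_2\|$. A union bound over $1/4$-nets of the two spheres [18] gives

$$\mathrm E_X\|M_1^\top\Xi M_2\|\le C\sigma\|M_1\|\|M_2\|\sqrt{k_1+k_2}.\tag{6}$$

We use the standard decoupling device [18]. Let $J$ be diagonal with independent Bernoulli$(1/2)$ entries. Then $(\Xi\Xi^\top)^\circ=4\,\mathrm E_J[J\Xi\Xi^\top(I-J)]$. Given $J$ and the inputs, $J\Xi$ is independent of $M_2=\Xi^\top(I-J)V_b$. Apply (6) conditionally on $M_2$, and then to $M_2$ itself. Since $d_b\le n$,

$$\mathrm E_X\|V_a^\top(\Xi\Xi^\top)^\circ V_b\|\le C\sigma^2\sqrt{(d_a+d_b)(m+n)}.$$

By (5),

$$\mathrm E\|\mathcal L((\Xi\Xi^\top)^\circ)\|\le\frac{C\sigma^2\sqrt{m+n}}n\sum_{a+b<L}2^{(a+b)/2}(2^{ap/2}+2^{bp/2})\le C\sqrt v\,2^{L(1+p)/2}.$$

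The last step uses $\sigma^4(m+n)/n^2\le v$, which holds because $\sigma\le1$.

**Quadratic noise under N2.** Given the inputs, the variables $\xi_i^\top\xi_j$ with $i<j$ are centered and uncorrelated. Their variances are $\operatorname{tr}\Omega(x_i)\Omega(x_j)\le\tau^2$. Hence

$$\mathrm E_X\|V_a^\top(\Xi\Xi^\top)^\circ V_b\|_F^2\le\tau^2\sum_{i<j}\|v_{a,i}v_{b,j}^\top+v_{a,j}v_{b,i}^\top\|_F^2\le2\tau^2d_ad_b.$$

By (5) and $2^L\le n$, the total is at most $C\tau Ln^{-1}2^{L(1+p)/2}\le C\sqrt v\,2^{L(1+p)/2}$.

In both models, (4) bounds the quadratic term by $C2^{-L\nu}$. ∎

### D. Proof of Theorem 3

Identify $\mathcal H$ with $\ell^2$, with basis $e_0,e_1,\dots$. An operator $f\otimes f$ satisfies A2 if $\|\Sigma^{-\nu}f\|^2\le R$.

We use the following reduction twice. Suppose that $\langle e_j,T_\omega e_0\rangle=\beta\omega_j$ for $1\le j\le d$, where $\omega\in\{\pm1\}^d$ and $\beta>0$. For an estimator $\check T$, let $H$ count the indices at which $\operatorname{sign}\langle e_j,\check Te_0\rangle\ne\omega_j$. Then

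$$\|\check T-T_\omega\|\ge\beta\sqrt H\ge\beta H/\sqrt d.\tag{7}$$

**Part (a).** Let $v=\sigma^2/n+m\sigma^4/n^2$, and set

$$t=\tfrac14\min\{1,v^{1/(2\nu+1+p)}\},\qquad d=\lfloor t^{-p}\rfloor.$$

Draw $x=(e_0+\epsilon\sqrt{td}\,e_J)/\sqrt2$, where $J$ is uniform on $\{1,\dots,d\}$ and $\epsilon$ is an independent uniform sign. Then $\|x\|\le1$ and $\Sigma=\frac12(e_0\otimes e_0+t\sum_{j=1}^de_j\otimes e_j)$. For $s\le1$,

$$\operatorname{tr}\Sigma\Sigma_s^{-1}\le1+d(t/s)^p\le2s^{-p},$$

so A3 holds. For a small absolute constant $c_0\le1/4$, put

$$f_\omega=c_0\Big(e_0+\frac{t^\nu}{\sqrt d}\sum_{j=1}^d\omega_je_j\Big),\qquad g_k=\frac{\eta_kf_\omega}{\sqrt m},\qquad\eta\in\{\pm1\}^m.$$

Then $T_\omega=f_\omega\otimes f_\omega$ for every $\eta$. Condition A2 holds because $\|\Sigma^{-\nu}f_\omega\|^2=2c_0^24^\nu$. Also,

$$f_\omega(x)=\frac{c_0}{\sqrt2}\big(1+\epsilon\,\omega_Jt^{\nu+1/2}\big).\tag{8}$$

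Give $\eta$ the uniform prior. Given the inputs, the $m$ columns of the tag matrix, divided by $\sigma$, are i.i.d. Their law $\mathbb P_w$ is an equal mixture of the product laws with means $w$ and $-w$, where

$$w=\frac{(f_\omega(x_i))_i}{\sigma\sqrt m},\qquad\|w\|^2\le\alpha:=\frac{2c_0^2n}{m\sigma^2}.$$

We claim that, in both tag models, any two such vectors satisfy

$$\mathrm{KL}(\mathbb P_w,\mathbb P_{w'})\le C\min(1,\alpha)\|w-w'\|^2\tag{9}$$

with $C$ absolute. Convexity of the divergence gives the bound $C\|w-w'\|^2$, where for $\pm1$ tags we use $|w_i'|\le1/2$. This proves (9) when $\alpha\ge1/4$.

For $\alpha<1/4$, let $\ell_w=d\mathbb P_w/d\mathbb P_0$.

- For Gaussian noise, $\ell_w(z)=e^{-\|w\|^2/2}\cosh(w^\top z)\ge1/2$, and $\mathrm E_0\ell_w\ell_{w'}=\cosh(w^\top w')$.
- For $\pm1$ tags, $\ell_w(z)=\frac12[\prod_i(1+w_iz_i)+\prod_i(1-w_iz_i)]$. This is at least $\prod_i(1-w_i^2)^{1/2}\ge1/2$ by the AM–GM inequality. Its orthonormal expansion is $\sum_{|B|\text{ even}}\prod_{i\in B}w_iz_i$.

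In both cases, bounding KL by $\chi^2$ gives

$$\mathrm{KL}\le2\,\mathrm E_0(\ell_w-\ell_{w'})^2\le2\sum_{k=2,4,\dots}\frac{\|w^{\otimes k}-w'^{\otimes k}\|^2}{k!}\le2\|w-w'\|^2\sum_{k\ge2}\frac{k^2\alpha^{k-1}}{k!}.$$

This proves (9).

If $\omega$ and $\omega'$ differ in one coordinate, (8) gives $\mathrm E\|w-w'\|^2=2c_0^2nt^{2\nu+1}/(dm\sigma^2)$. Since $d\ge t^{-p}/2$, the divergence between the laws of the whole sample is at most

$$Cc_0^2\min\Big(\frac n{\sigma^2},\frac{n^2}{m\sigma^4}\Big)t^{2\nu+1+p}\le2Cc_0^2.$$

Choose $c_0$ so that this is at most $1/2$. Assouad's lemma [17] states that, if all neighboring laws have divergence at most $1/2$, then $\mathrm EH\ge d/4$ under the uniform prior on $\omega$. Now (7), with $\beta=c_0^2t^\nu/\sqrt d$, gives risk at least $c_0^2t^\nu/4$.

**Part (b).** Use the same design and the same $f_\omega$, with $v=1/n$. Let the first tag be Bernoulli with mean $f_\omega(x)$, and let all other tags be zero. Since $t\le1/4$, (8) gives $c_0/3\le f_\omega(x)\le1/2$. The divergence between neighbors is therefore at most $Cc_0nt^{2\nu+1}/d\le2Cc_0$, with $C$ absolute. Conclude as in (a).

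**Part (c), $\nu\le1/2$.** Only the first tag is nonzero. Let $q=1/(4n)$, $\gamma=(q/4)^\nu$ and $\omega=\pm1$. Take $x=e_0$ with probability $1-q$, and $x=(\gamma e_0+\omega e_1)/\sqrt2$ otherwise. The function $g_1=e_0-\gamma\omega e_1$ equals $1$ at the first point and $0$ at the second.

The operator $\Sigma$ has rank two, so A3 holds. The inequality $(\gamma z_0+\omega z_1)^2\ge z_1^2/2-z_0^2$ gives $\Sigma\succeq\operatorname{diag}(1/2,q/4)$ on the span of $e_0,e_1$. Since $s\mapsto s^{2\nu}$ is operator monotone, $\|\Sigma^{-\nu}g_1\|^2\le4^\nu+1\le R$.

With probability at least $3/4$, the sample contains only $e_0$ and is the same under both values of $\omega$. The two targets are at distance $2\gamma$. The risk is therefore at least $3\gamma/4\ge cn^{-\nu}$.

**Part (c), $\nu>1/2$ and $p=1$.** Let $d=2n$ and $\omega\in\{\pm1\}^d$. Take $x=(e_0+\omega_Je_J)/\sqrt2$ with $J$ uniform on $\{1,\dots,d\}$. The only nonzero tag is

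$$g_1=\frac{\sqrt2}{1+1/d}\Big(e_0+\frac1d\sum_{j=1}^d\omega_je_j\Big).$$

Then $g_1(x)=1$ almost surely, $\|g_1\|^2\le2$, and $\Sigma g_1=\frac12(1+1/d)g_1$. So A2 holds, and A3 is automatic.

Under the uniform prior on $\omega$, at least $n$ of the signs are unobserved and remain uniform given the data. Hence $\mathrm EH\ge d/4$. Here $\beta\ge1/(2d)$, so (7) gives risk at least $1/(8\sqrt{2n})$. ∎
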